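\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{bem}{Remark}
\newtheorem{bsp}{Example}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{Distribution-free Wilcoxon-type statistics of finite order are univariate rank statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
Many multivariate versions of Wilcoxon's test score each observation of one sample by a $U$-statistic of the other. The averaged rank sum over interpoint distances of Betken, Marjanovic and Proksch is an example. We determine all scores of this kind whose null distribution does not depend on the underlying density. The sample space, the order of the kernel and the dimension of the score are arbitrary, and the kernel is only assumed to be bounded and measurable. The statistic is distribution-free at all sample sizes if and only if it is a classical rank statistic of one fixed real-valued function of the observations. At the population level there is exactly one further family of solutions, the folded ranks. Consequently, in dimension at least two, no nonconstant score of finite order built from $l^p$ or Canberra distances is distribution-free. We also prove impossibility theorems for ranks of pairs and larger tuples, and for the Gaussian and quadratic limits of general two-sample $U$-statistics of Euclidean distance comparisons. The main proof combines Ramsey's theorem with a classification of families of polynomials that have a prescribed value distribution.
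\end{abstract}
\maketitle

\section{Introduction}

On the real line, the Wilcoxon--Mann--Whitney statistic has two useful properties at once. It is an average of a fixed kernel over small subsamples, which makes it unbiased and limits the influence of each observation. It is also distribution-free, so that one table of critical values serves for all continuous populations. Both properties come from the distribution function $F$, which has an unbiased estimator and maps every continuous population to the uniform law.

Multivariate extensions tend to keep only one of these properties. Componentwise ranks \cite{Bickel}, spatial and affine equivariant ranks \cite{Oja}, simplicial depth \cite{Liu90} and centrality scores based on distance comparisons \cite{LZ} are averages of fixed kernels, but their laws depend on the population. Optimal transport ranks \cite{Hallin,DebSen}, the cross-match test \cite{Rosenbaum} and the shortest path test \cite{BMG} are distribution-free, but they solve an optimization problem over the entire sample. Ranks of the distances from one observation are distribution-free as well, at the price of singling out that observation \cite{JK}. A survey is given in \cite[Section 1.2]{Hallin}.

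Betken, Marjanovic and Proksch \cite{BMP} come particularly close to having both. They apply the classical Wilcoxon statistic to a set of independent interpoint distances and average over all such sets. Each term of the average is distribution-free. The variance of the average, however, involves a probability $P_1$ which varies slightly with the population, the dimension and the metric. They therefore calibrate their test by the bound $P_1<2/3$, and lose power. It is natural to ask whether a better kernel, possibly one that compares many more distances, could remove this dependence.

In this paper we show that no kernel can, and we identify all kernels on an arbitrary sample space for which the two properties coexist. Distribution-freeness forces the existence of a single real-valued function of the observations, the same for all populations, whose ranks determine the statistic. Under translation invariance this function can be taken to be linear. Since the usual distances do not single out a direction, they admit no such statistic in dimension two or more. For Euclidean distance comparisons we show that even asymptotic distribution-freeness is impossible, at the rates $\sqrt N$ and $N$ and for two-sample $U$-statistics of every order.

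The closest statistical results known to us are those of Birnbaum and Rubin \cite{BR} and Bell \cite{Bell}. They characterize \emph{strongly} distribution-free statistics on the line, where the order is given in advance and the hypothesis also restricts the law under alternatives. Here only the null law is restricted, and the order has to be constructed. A related phenomenon is known in model theory. By theorems of Cameron \cite{Cameron} and of Ackerman, Freer, Kwiatkowska and Patel \cite{AFKP}, a countable structure has a unique exchangeable random presentation only if it is essentially a reduct of the rational order. That result concerns the law of a whole structure, whereas we prescribe the law of a single score. The folded ranks found below show that this makes a difference. Our use of Ramsey's theorem follows the theory of chainable structures \cite{Fraisse}, and relations between inverse branches of polynomials are familiar from the polynomial moment problem \cite{PM}.

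Section \ref{sec:prelim} defines the statistics and constructs the distribution-free examples. Section \ref{sec:main} states the results, and Section \ref{sec:outlook} discusses their scope. The proofs are in Section \ref{sec:app}.

\medskip
\noindent\textit{Notation.} The variable $U$ is uniform on $[0,1]$, and $\I$ denotes an indicator. We write $\Sym G$ for the average of a function $G$ over all permutations of its arguments. Subsets of the sample space are identified when they differ by a null set, and a kernel is called constant if it is constant almost everywhere.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $\X$ be a Polish space with a Borel probability measure $\lambda$, and let $\PP$ be the set of probability measures with a density with respect to $\lambda$. On $\R^D$ we take $\lambda$ to be standard Gaussian, so that $\PP$ consists of all laws with a Lebesgue density. We work under the null hypothesis, that is, $X_1,\dots,X_n,Y_1,\dots,Y_m$ are i.i.d.\ with an unknown law $P\in\PP$.

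\subsection{The test statistic}

A \emph{kernel of order} $a\ge1$ is a bounded Borel map $k:\X\times\X^a\to\R^q$ that is symmetric in its last $a$ arguments. Its \emph{score} and its \emph{Wilcoxon-type statistic} are
\[
R_P(y)=\int k(y;\mathbf x)\,dP^a(\mathbf x),\qquad
T^{(n,m)}=\frac1m\sum_{j=1}^m\binom na^{-1}\sum_{i_1<\dots<i_a}k(Y_j;X_{i_1},\dots,X_{i_a}).
\]
We call $k$ \emph{pivotal} if the law $\nu$ of $R_P(Y)$, where $Y\sim P$, is the same for all $P\in\PP$. A pivotal kernel is thus an unbiased estimator of a generalized probability integral transform.

\begin{bsp}
The kernel $\I\{x<y\}$ on $\R$ gives the Mann--Whitney statistic. The statistic of \cite{BMP} has order $3$, and its kernel is $\I\{d(x_1,x_2)\le d(x_3,y)\}$, symmetrized in $x_1,x_2,x_3$. Componentwise and spatial ranks have order $1$ with $q=D$. Simplicial depth has order $D+1$.
\end{bsp}

We will use a local form of the completeness of the order statistic, which goes back to Halmos \cite{Halmos}.

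\begin{lem}\label{lem:polar}
Let $G$ be bounded and Borel on $\X^M$, and let $\varepsilon>0$. If $\int G\,dP^M=c$ whenever $|dP/d\lambda-1|\le\varepsilon$, then $\Sym G=c$ almost everywhere.
\end{lem}

\begin{proof}
If $P$ has a bounded density, the polynomial $s\mapsto\int G\,d((1-s)\lambda+sP)^M$ equals $c$ for small $s\ge0$, and hence for $s=1$. Apply this to $P=\sum_{i=1}^Mp_i\lambda(\cdot\mid A_i)$. The integral is a homogeneous polynomial in $p$, so it equals $c(\sum p_i)^M$. The coefficient of $p_1\cdots p_M$ shows that $\Sym G$ has mean $c$ on every rectangle $A_1\times\dots\times A_M$ of positive measure.
\end{proof}

\noindent\textit{Rank kernels.} A \emph{coordinate} is a Borel map $\phi:\X\to[0,1]$ that is uniformly distributed under $\lambda$. For $\tau\in[0,1]$ put
\[
r_\tau(u,v)=\I\{v<u\}-\I\{u<v\le\tau\}.
\]
The \emph{polar form} of a polynomial $J(w)=\sum_{i=0}^ac_iw^i$, with $c_i\in\R^q$, is
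\[
J^{[a]}(w_1,\dots,w_a)=\sum_{i=0}^ac_i\binom ai^{-1}\sum_{\#S=i}\ \prod_{j\in S}w_j .
\]
It is the unique symmetric function that is affine in each variable and equals $J(w)$ at $(w,\dots,w)$. We call $k$ a \emph{rank kernel} if almost everywhere
\begin{equation}\label{eq:rank}
k(y;x_1,\dots,x_a)=J^{[a]}\bigl(r_\tau(\phi(y),\phi(x_1)),\dots,r_\tau(\phi(y),\phi(x_a))\bigr),
\end{equation}
where $\phi$ is a coordinate, $J$ is a nonconstant polynomial of degree at most $a$, and one of the following holds:
\begin{enumerate}
\item $\tau=0$ (an \emph{ordinary} rank kernel);
\item $0<\tau<1$ and $J$ is even (a \emph{folded} rank kernel).
\end{enumerate}

\begin{lem}\label{lem:suff}
Every rank kernel is pivotal, and $\nu$ is the law of $J(U)$.
\end{lem}

\begin{proof}
Let $F$ be the distribution function of $\phi$ under $P$. It is continuous, so $V=F(\phi(Y))$ is uniform. Put $s=F(\tau)$. Then $R_P(Y)=J(\rho)$, where $\rho=V$ if $V>s$ and $\rho=2V-s$ otherwise. The variable $|\rho|$ is uniform on $[0,1]$, and $J(\rho)=J(|\rho|)$ in both cases.
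\end{proof}

\section{Main results}\label{sec:main}

Our main theorem is the converse of Lemma \ref{lem:suff}.

\begin{Theorem}\label{thm:main}
A nonconstant kernel is pivotal if and only if it is an ordinary or a folded rank kernel.
\end{Theorem}

In particular, a pivotal vector of scores lies on a polynomial curve, and all its components use the same ordering of the sample space.

\begin{bem}
By Lemma \ref{lem:polar}, applied to the moments of $R_P(Y)$, it suffices to assume pivotality for densities within a factor $1\pm\varepsilon$ of $\lambda$. So the theorem is not a consequence of admitting extreme populations. On $\R^D$ it also covers locally bounded kernels that are pivotal over compactly supported densities. Indeed, applying it on each ball bounds $k$ almost everywhere in terms of $a$ and $\nu$.
\end{bem}

At finite sample sizes only the ordinary kernels remain.

\begin{Theorem}\label{thm:finite}
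For a nonconstant kernel $k$, the following are equivalent.
\begin{enumerate}
\item For some $m\ge1$ and infinitely many $n$, the law of $T^{(n,m)}$ does not depend on $P\in\PP$.
\item The same holds for all $m\ge1$ and $n\ge a$.
\item The kernel $k$ is an ordinary rank kernel.
\end{enumerate}
In this case, with $L_j=\#\{i\le n:\phi(X_i)<\phi(Y_j)\}$, almost surely
\begin{equation}\label{eq:place}
T^{(n,m)}=\frac1m\sum_{j=1}^m\sum_{i=0}^ac_i\binom{L_j}{i}\Big/\binom ni .
\end{equation}
\end{Theorem}

The statistics \eqref{eq:place} are the linear placement statistics \cite{OW} with polynomial scores, computed from the real numbers $\phi(X_i)$ and $\phi(Y_j)$. Invariance restricts $\phi$ further.

\begin{Theorem}\label{thm:trans}
Let $k$ be a nonconstant pivotal kernel on $\R^D$ that is unchanged when all its arguments are translated by the same vector. Then there is a unit vector $\theta$ such that, almost everywhere,
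\[
k(y;\mathbf x)=J^{[a]}\bigl(\I\{\langle\theta,x_1\rangle<\langle\theta,y\rangle\},\dots,\I\{\langle\theta,x_a\rangle<\langle\theta,y\rangle\}\bigr).
\]
\end{Theorem}

\begin{cor}\label{cor:dist}
Let $D\ge2$. Suppose that $k$ is a function of the pairwise distances of its arguments, for an $l^p$ distance with $1\le p\le\infty$ or for the Canberra distance. Alternatively, suppose that $k$ is $\R^D$-valued, translation invariant and orthogonally equivariant. If $k$ is pivotal, or if it satisfies (1) of Theorem \ref{thm:finite}, then $k$ is constant.
\end{cor}

The condition $D\ge2$ is necessary. On the line, distance comparisons determine whether $y$ lies between $x_1$ and $x_2$. The indicator of this event is an ordinary rank kernel with $J(w)=2w(1-w)$.

In \cite{BMP}, ranks are assigned to pairs of points. The population rank $\Prob(d(X_1,X_2)\le d(y_1,y_2))$ of one random pair is uniform for every $P$, but the joint law of these ranks is not universal. The next result shows that no other way of ranking pairs or tuples at finite order repairs this. We consider bounded Borel functions $h(y_1,\dots,y_b;x_1,\dots,x_a)$ with real values that are symmetric in the $x_i$ and depend only on the Euclidean distances between their $a+b$ arguments. We call them \emph{distance kernels} and put $h_P(\mathbf y)=\int h(\mathbf y;\mathbf x)\,dP^a(\mathbf x)$.

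\begin{Theorem}\label{thm:array}
Let $D\ge2$, let $h$ be a distance kernel, and let $Y_1,Y_2,\dots$ be i.i.d.\ with law $P$. Suppose that the joint law of the variables $h_P(Y_{j_1},\dots,Y_{j_b})$, over all tuples of distinct indices, does not depend on $P\in\PP$. Then $h$ is constant.
\end{Theorem}

For large-sample calibration it would be enough that the limit law of the test statistic is universal. Let $h$ also be symmetric in the $y_j$, and let $U^{(n,m)}$ be the two-sample $U$-statistic with kernel $h$. Put $N=n+m$ and let $n/N\to\gamma\in(0,1)$.

\begin{Theorem}\label{thm:asymp}
Assume that either
\begin{enumerate}
\item $D\ge2$ and $h$ depends only on the ordering of the distances, or
\item $D\ge4(a+b)$.
\end{enumerate}
Let $r\in\{1,2\}$ and $\vartheta\in\R$. If $N^{r/2}(U^{(n,m)}-\vartheta)$ converges in distribution to the same limit for all $P\in\PP$, then this limit is zero.
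\end{Theorem}

The case $r=1$ is that of asymptotically normal statistics such as the one in \cite{BMP}. The case $r=2$ is that of quadratic statistics such as the one in \cite{Liu22}. A fixed critical value for a nontrivial statistic of this kind therefore has to come from a worst-case bound. For the statistic of \cite{BMP}, the leading term of the variance is proportional to $2P_1-1$, where
\[
P_1=\Prob\bigl(\I\{d(X_1,X_2)\le d(X_3,X_4)\}=\I\{d(X_1,X_5)\le d(X_6,X_7)\}\bigr).
\]
It is conjectured there that the bound $2/3$ can be improved in a way that depends on the dimension and the metric. We add an elementary result which improves the bound and shows that the room for such dependence is small.

\begin{Theorem}\label{thm:P1}
If $d$ is symmetric and $d(X_1,X_2)$ has a continuous law, then $P_1\le7/12$. For every norm on $\R^D$ and every $D\ge1$,
\[
\frac47\le\sup_{P\in\PP}P_1\le\frac7{12}.
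\]
\end{Theorem}

Using $7/12$ in place of $2/3$ divides the critical value of the centered statistic by $\sqrt2$. A bound adapted to the norm and the dimension could reduce it by at most a further factor $\sqrt{6/7}\approx0.926$.

\section{Outlook}\label{sec:outlook}

The dependence on the population found in \cite{BMP} is shared by every nontrivial score of finite order built from the usual distances. To avoid it, one has to leave this class. This is what permutation tests, studentization, optimal transport ranks and the ranking of estimated depths within the pooled sample do, and our results place no restriction on them.

Two questions remain open. Theorem \ref{thm:finite} concerns kernels with one argument from the second sample. We expect that every two-sample $U$-statistic which is distribution-free at all sample sizes is a rank statistic of one coordinate, but for $b\ge2$ we have proved only Theorems \ref{thm:array} and \ref{thm:asymp}. Secondly, Theorem \ref{thm:asymp} does not treat degeneracy of higher order, or arbitrary measurable kernels when $2\le D<4(a+b)$.

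\section{Appendix}\label{sec:app}

To prove Theorem \ref{thm:main}, we replace each point of a typical sample by an interval on which the score is a polynomial. We then show that these intervals must fit together end to end. This orders the sample, and a limit of these orders gives $\phi$.

\subsection{Reduction to polynomials}

Let $E$ be a set of $t\ge2$ elements. Put $H=\{p\in\R^E:\sum p_e=1\}$ and $\Delta=H\cap[0,1]^E$. A \emph{$\nu$-system} is a family of polynomials $q_e(u;p)$, $e\in E$, on $\R\times H$ such that
\begin{equation}\label{eq:system}
\sum_{e\in E}\int_0^{p_e}\psi(q_e(u;p))\,du=\int\psi\,d\nu
\end{equation}
for all $p\in\Delta$ and all bounded Borel functions $\psi$.

\begin{lem}\label{lem:ramsey}
Let $k$ be pivotal with law $\nu$, and let $t\ge a+1$. For almost every $(z_e)\in\X^E$ there is a $\nu$-system of homogeneous polynomials of degree $a$ in $(u,p)$ with the following property. For distinct $e,f_1,\dots,f_a$, the coefficient of $p_{f_1}\cdots p_{f_a}$ in $q_e$ is $a!\,k(z_e;z_{f_1},\dots,z_{f_a})$.
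\end{lem}

\begin{proof}
For $w\in\mathbb Q^q$ and $j\ge1$, Lemma \ref{lem:polar} gives
\begin{equation}\label{eq:ident}
\Sym\prod_{i=1}^j\langle w,k(x_0;\mathbf x_i)\rangle=\int\langle w,\cdot\rangle^j\,d\nu
\qquad\text{a.e. on }\X^{1+ja},
\end{equation}
where $\mathbf x_1,\dots,\mathbf x_j$ are disjoint groups of $a$ variables.

Let $\kappa(\mathbf z)$ be the array of values of $k$ on tuples of distinct indices from $\mathbf z=(z_e)$. For almost every $\mathbf z$, it lies in the support of the law of $\kappa$. Fix such a $\mathbf z$ and $\varepsilon>0$. The set $S=\{\mathbf z':\|\kappa(\mathbf z')-\kappa(\mathbf z)\|_\infty<\varepsilon\}$ has positive measure.

Draw $t$ ordered blocks, each of $L$ independent points with law $\lambda$. Applying Jensen's inequality once for each block shows that, with probability at least $\lambda^t(S)^{L^t}>0$, every choice of one point per block lies in $S$. Take such an outcome for which \eqref{eq:ident} also holds on all tuples of distinct indices.

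The \emph{pattern} of a tuple $(y;x_1,\dots,x_a)$ consists of the block $e$ containing $y$, the numbers $l^-$ and $l^+$ of the $x_i$ before and after $y$ in that block, and the numbers $l_f$ of the $x_i$ in the blocks $f\ne e$. Partition the range of $k$ into finitely many sets of diameter at most $\varepsilon$. Given $L'$, let $L$ be sufficiently large. The product Ramsey theorem \cite[Section 5.1]{GRS}, applied to each pattern in turn, yields sub-blocks of size $L'$ on which tuples with the same pattern have values within $\varepsilon$ of each other.

Let $\varepsilon\to0$ and $L'\to\infty$ along a subsequence on which these finitely many values converge. The limits define a kernel $k^*$ on tuples of distinct points of $E\times\R$ that depends only on the pattern. It satisfies \eqref{eq:ident} on all tuples of distinct points. On points from distinct blocks $e,f_1,\dots,f_a$ it equals $k(z_e;z_{f_1},\dots,z_{f_a})$.

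Under Lebesgue measure on $\bigcup_e\{e\}\times[0,p_e]$, the score of $k^*$ at $(e,u)$ is
\[
q_e(u;p)=\sum_{\mathbf l}k^*(e,\mathbf l)\binom a{\mathbf l}u^{l^-}(p_e-u)^{l^+}\prod_{f\ne e}p_f^{l_f}.
\]
Integrating \eqref{eq:ident} shows that this bounded score has the moments of $\nu$, which proves \eqref{eq:system}. The coefficients are as claimed.
\end{proof}

\subsection{Classification of polynomial systems}

To \emph{reverse} $e$ means to replace $q_e(u;p)$ by $q_e(p_e-u;p)$.

\begin{prop}\label{prop:system}
Consider a real-valued $\nu$-system, where $\nu$ is not a point mass. After reversing some elements and numbering $E$ as $\{1,\dots,t\}$, there are $l\in\{0,\dots,t-1\}$ and a polynomial $J$, even if $l>0$, such that
\begin{equation}\label{eq:class}
q_e(u;p)=\begin{cases}J\bigl(2(s_{e-1}+u)-s_l\bigr),&e\le l,\\ J(s_{e-1}+u),&e>l,\end{cases}
\qquad\text{where } s_e=p_1+\dots+p_e .
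\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1: a balance condition.} Taking $p$ to be a vertex of $\Delta$ shows that $\nu$ is the law of a nonconstant polynomial in $U$. Its distribution function $F$ is therefore continuous, and real analytic outside a finite set $\Sigma$. Let $p\in\Delta$ with $p_e>0$. As $\nu$ has no atoms, $q_e(\cdot;p)$ is nonconstant. A critical point in $[0,p_e]$ with value $z$ gives $\nu([z-\varepsilon,z+\varepsilon])\ge c\sqrt\varepsilon$ for small $\varepsilon$. Hence
\begin{equation}\label{eq:crit}
\text{all critical values of $q_e(\cdot;p)$ on $[0,p_e]$ lie in $\Sigma$.}
\end{equation}

Each $e$ has two \emph{ends} $\alpha$. We assign to them the polynomials $q_\alpha(u;p)=q_e(u;p)$ and $q_\alpha(u;p)=q_e(p_e-u;p)$, respectively. The \emph{value} of $\alpha$ is the polynomial $q_\alpha(0;p)$ on $H$. Call $p$ in the relative interior of $\Delta$ \emph{generic} if distinct values are distinct at $p$ and nonconstant values avoid $\Sigma$ at $p$. This excludes only a proper algebraic subset.

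Let $c$ be a nonconstant value, let $p$ be generic, and put $z_0=c(p)$. By \eqref{eq:crit}, every solution of $q_e(u;p)=z_0$ in $[0,p_e]$ is simple. Interior solutions contribute analytic functions to $F$ near $z_0$. For an end $\alpha$ with value $c$, let $u_\alpha(z)$ be the local inverse of $q_\alpha(\cdot;p)$ with $u_\alpha(z_0)=0$. If $u_\alpha$ is increasing, this end contributes $u_\alpha(z)\I\{z>z_0\}$ to $F(z)-F(z_0)$. If it is decreasing, the end contributes $-u_\alpha(z)\I\{z<z_0\}$. Since $F$ is analytic at $z_0$, the expressions on the two sides of $z_0$ must continue each other. Thus
\begin{equation}\label{eq:balance}
\sum_{\alpha\text{ with value }c}u_\alpha(z)=0\qquad\text{for $z$ near $c(p)$}.
\end{equation}

\smallskip\noindent\textbf{Step 2: a graph.} Form a multigraph $G$ with edge set $E$. Its vertices are the distinct nonconstant values, together with one vertex $*$ to which all ends with constant values are attached. Loops count as cycles and contribute two to the degree.

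By \eqref{eq:balance}, every vertex other than $*$ has degree at least two. If it has degree two, with ends $\alpha$ and $\beta$, then $q_\alpha(u;p)=q_\beta(-u;p)$ for generic $p$, and hence identically. Consider a path $e_1,e_2,\dots$ whose inner vertices are of this kind. After orienting its edges, there is a single polynomial $Q$ with
\begin{equation}\label{eq:glue}
q_{e_i}(u;p)=Q(p_{e_1}+\dots+p_{e_{i-1}}+u;p).
\end{equation}
No cycle consists only of such vertices, since $Q(\cdot;p)$ would then be periodic and therefore constant.

\smallskip\noindent\textbf{Step 3: cycles through $*$.} We claim that such a cycle contains all edges. Suppose that it contains $e$ but not $f$. Put $p_e=s$ and $p_f=1-s$, with all other lengths zero. The two ends of an edge of length zero take the same value. Following the cycle from $e$ to $*$ in both directions shows that the end values of $e$ do not depend on $s$. They agree at $s=0$, so both equal a constant $c$. For $s>0$, the nonconstant polynomial $q_e$ then has an interior extremum on $[0,s]$ with a value in $\Sigma\setminus\{c\}$. This value tends to $c$ as $s\to0$, which is impossible.

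If $G$ has a cycle through $*$, then \eqref{eq:glue} therefore applies to all edges, and
\begin{equation}\label{eq:liouville}
\int_0^1Q(v;p)^2\,dv=\int z^2\,d\nu(z).
\end{equation}
This polynomial identity extends from $\Delta$ to $H$. So the coefficients of $Q(\cdot;p)$ are bounded polynomials on the affine space $H$, and they are constant. This proves \eqref{eq:class} with $l=0$. From now on we assume that $G$ has no cycle through $*$.

\smallskip\noindent\textbf{Step 4: short cycles.} Consider a cycle based at a vertex $c\ne *$ whose other vertices have degree two and differ from $*$. Let $s$ be its total length and $Q$ its polynomial \eqref{eq:glue}. Fix a generic $p$ with $s$ small, and omit $p$ from the notation. We have $Q(0)=Q(s)$.

The oscillation of $Q$ on $[0,s]$ is $O(s)$, uniformly in $p$. By \eqref{eq:crit}, all critical points in $[0,s]$ thus have the same value $\sigma$. Rolle's theorem shows that there is exactly one, and it is an interior extremum. Hence $Q-\sigma=\pm\chi^{2i}$ for some $i\ge1$, where $\chi$ is analytic with positive derivative near $[0,s]$, and $\chi(0)=-\chi(s)$.

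Put $x=\chi^{-1}(v)$ and $y=\chi^{-1}(-v)$. The width $w=x-y$ is an odd analytic function of $v$ with positive derivative, so we may use it as a parameter. We obtain an even analytic function $W$ on a neighbourhood of $[-s,s]$ with
\begin{equation}\label{eq:width}
Q(x(w))=Q(y(w))=W(w),\qquad x(w)-y(w)=w,\qquad (x(s),y(s))=(s,0).
\end{equation}
The functions $Q$ and $W$ have the same distribution under Lebesgue measure on $[0,s]$. The two ends of the cycle at $c$ contribute $y+(s-x)=s-W^{-1}(z)$ to \eqref{eq:balance}, where $W^{-1}$ is the local inverse at $w=s$.

\smallskip\noindent\textbf{Step 5: there is at most one cycle.} Otherwise two edges $e,f$ lie outside a spanning forest. Setting all other lengths to zero gives a $\nu$-system on $\{e,f\}$ in which both edges are loops. Write $p_e=s$ and $p_f=1-s$. By Step 3, applied to this system, neither loop is based at $*$. By the last sentence of Step 2, both are based at the same vertex $c=c(s)$.

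Let $w_1$ be $s$ minus the two inverses $u_\alpha$ belonging to $e$. Let $w_2$ be $1-s$ minus those belonging to $f$. The slopes at the four ends are nonzero elements of $\R(s)$. So $w_1,w_2$ are power series in $z-c$ over $\R(s)$, and they are algebraic over $\R(s,z)$. By \eqref{eq:balance}, $w_1+w_2=1$.

Let $\Psi(w,z,s)$ be the minimal polynomial of $w_1$, with denominators cleared. For small generic $s$, Step 4 gives $w_1=W^{-1}$. Hence $\Psi(w,W(w),s)=0$ near $w=s$, and by analyticity near $[-s,s]$. Since $W$ is even, $\Psi(-w_1,z,s)=0$ for these $s$, and thus as a series over $\R(s)$. It follows that the set of roots of $\Psi$ in an algebraic closure of $\R(s,z)$ is invariant under $w\mapsto-w$.

The same argument for $w_2=1-w_1$, with $s$ near $1$, shows that this set is invariant under $w\mapsto2-w$. It is then a finite nonempty set invariant under $w\mapsto w+2$, a contradiction.

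\smallskip\noindent\textbf{Step 6: the remaining graph.} Split $*$ into one leaf for each constant end. Each component then has at most one leaf, because $G$ has no cycle through $*$. So each component contains a cycle. By Steps 5 and 2, $G$ consists of one cycle and one path, which joins a vertex $c$ of the cycle to $*$.

Number the edges around the cycle as $1,\dots,l$, and those along the path as $l+1,\dots,t$, starting at $c$ in both cases. Put $s=s_l$. By \eqref{eq:glue}, the cycle is described by a polynomial $Q(\cdot;p)$ on $[0,s]$, and the path by a polynomial $\widetilde Q(\cdot;p)$ on $[s,1]$.

For generic $p$ with small $s$, condition \eqref{eq:balance} at $c$ reads
\[
\bigl(s-W^{-1}(z)\bigr)+\bigl(\widetilde Q^{-1}(z)-s\bigr)=0 .
\]
Thus $W=\widetilde Q$. Hence $\widetilde Q(\cdot;p)$ is even, and $\widetilde Q(U;p)$ has law $\nu$. In particular $\widetilde Q$ satisfies \eqref{eq:liouville} on an open subset of $H$. As in Step 3, $\widetilde Q(\cdot;p)=J$ does not depend on $p$. It remains to prove $Q(x;p)=J(2x-s)$.

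Let $J$ have degree $d$ and leading coefficient $\beta$. By Step 4 and polynomial continuation, for all $p\in H$ and $j\ge1$,
\begin{equation}\label{eq:mom}
\int_0^1Q(s\xi;p)^j\,d\xi=\int_0^1J(s\xi)^j\,d\xi,\qquad Q(0;p)=Q(s;p)=J(s).
\end{equation}
The case $j=2$ bounds the coefficients of $\xi\mapsto Q(s\xi;p)$ by $C(1+|s|)^d$. These coefficients are therefore polynomials in $s$ alone, of degree at most $d$. Consequently $Q(\cdot;p)$ has degree at most $d$, and its coefficient of $x^d$ is a constant $\beta'$.

As $s\to\infty$, the polynomial $Q(s\xi;p)/(\beta s^d)$ tends to a polynomial $B(\xi)$ of degree at most $d$, whose coefficient of $\xi^d$ is $\beta'/\beta$. By \eqref{eq:mom}, $B(U)$ has the law of $U^d$, and $B(0)=B(1)=1$. The identity $\Prob(0\le B(U)\le\varepsilon)=\varepsilon^{1/d}$ forces a zero of multiplicity $d$. Therefore $B(\xi)=(2\xi-1)^d$ and $\beta'=2^d\beta$.

Fix again a generic $p$ with small $s$. The nonzero polynomials $Q(x)-Q(y)$ and $Q(x)-J(x-y)$ vanish on the analytic arc \eqref{eq:width}. By B\'ezout's theorem they have a common irreducible factor over $\mathbb C$ that vanishes on this arc. Its homogeneous part of top degree divides both $x^d-y^d$ and $(2x)^d-(x-y)^d$. A common linear factor $y-\zeta x$ of these two forms satisfies $|\zeta|=1$ and $|1-\zeta|=2$, so $\zeta=-1$. Since $x^d-y^d$ has no repeated factors, the irreducible factor is linear, and $x+y$ is constant on the arc. The arc contains $(s,0)$, so $x+y=s$ and $Q(x;p)=J(2x-s)$. This holds on an open set of $p$, and hence on $H$.
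\end{proof}

The proposition extends to $\R^q$-valued systems. There are finitely many choices of reversals, numbering and $l$. For each choice, the vectors $w$ for which $(\langle w,q_e\rangle)_e$ has the form \eqref{eq:class} are a linear subspace, if we allow constant $J$. These finitely many subspaces cover $\R^q$, so one of them is all of $\R^q$.

\subsection{Proof of Theorem \ref{thm:main}}

Sufficiency is Lemma \ref{lem:suff}. Let $k$ be pivotal and nonconstant. If $\nu$ were a point mass at $c$, then $q_e=c(\sum_fp_f)^a$ in Lemma \ref{lem:ramsey}, and $k$ would be constant. So Proposition \ref{prop:system} applies.

Choose bounded continuous functions $k_i$ converging to $k$ in $L^1(\lambda^{a+1})$. Almost every sequence $z_1,z_2,\dots$ drawn from $\lambda$ has the following three properties, and we fix one that does. Lemma \ref{lem:ramsey} applies to $z_1,\dots,z_t$ for all $t\ge a+1$. The empirical measures converge weakly to $\lambda$. The strong law for $U$-statistics holds for each function $|k-k_i|$.

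For each $t$, Proposition \ref{prop:system} provides a numbering, an integer $l$ and a polynomial $J_t$ of degree at most $a$. Let $u_e$ be the number of $e$ divided by $t$, and let $\tau_t=l/t$. When $u=p_e=0$, reversal has no effect, and \eqref{eq:class} becomes
\[
q_e(0;p)=J_t\Bigl(\sum_{f\ne e}p_f\,r_{\tau_t}(u_e,u_f)\Bigr).
\]
Write the right side as a homogeneous polynomial of degree $a$ and compare coefficients. For distinct indices we obtain
\begin{equation}\label{eq:sample}
k(z_e;z_{f_1},\dots,z_{f_a})=K_t(u_e;u_{f_1},\dots,u_{f_a}),
\end{equation}
where $K_t(u;\mathbf v)=J_t^{[a]}(r_{\tau_t}(u,v_1),\dots,r_{\tau_t}(u,v_a))$.

Since $J_t(U)$ has law $\nu$, the coefficients of $J_t$ are bounded. Along a subsequence, $J_t\to J$ and $\tau_t\to\tau$, and the empirical measures of the pairs $(z_e,u_e)$ converge weakly to a measure $\Lambda$. Its marginals are $\lambda$ and the uniform law. The polynomial $J$ is nonconstant, and it is even if $\tau>0$.

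Define $K$ from $J$ and $\tau$ in the same way. Then $K_t\to K$ locally uniformly outside the closed null set where two arguments coincide or one equals $\tau$. Averaging $|k_i-K_t|$ over tuples of distinct indices and using \eqref{eq:sample} gives
\[
\int|k_i-K|\,d\Lambda^{a+1}=\int|k_i-k|\,d\lambda^{a+1}.
\]
Letting $i\to\infty$ shows that $k(y;\mathbf x)=K(u;\mathbf v)$ holds $\Lambda^{a+1}$-almost everywhere.

It remains to show that $u$ is a function of $y$ under $\Lambda$. Otherwise there are $0<u<u'<1$ with $K(u;\cdot)=K(u';\cdot)$ almost everywhere. Integrate each $v_i$ against the mixture of the uniform laws on $(0,u)$ and $(u,u')$ with weights $s$ and $1-s$. This gives $J(s+(1-s)\eta)=J(1)$ for some $\eta\le0$ and all $s\in[0,1]$, which is impossible. Hence $u=\phi(y)$ for a coordinate $\phi$, and \eqref{eq:rank} holds. If $\tau=1$, then $r_1=2r_0-1$ almost everywhere, and we replace $J(w)$ and $\tau$ by $J(2w-1)$ and $0$. \hfill$\Box$

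\subsection{Proof of Theorem \ref{thm:finite}}

Under (3), averaging the polar form gives \eqref{eq:place}, and (2) follows. Clearly (2) implies (1).

Assume (1). As $n\to\infty$, the statistic $T^{(n,m)}$ converges in $L^2$ to $m^{-1}\sum_jR_P(Y_j)$. The moment generating function of this limit determines that of $R_P(Y)$. So $k$ is pivotal and has the form \eqref{eq:rank}. Suppose that $\tau>0$, and pass to a component of $k$ for which $J$ is nonconstant.

Let $k_1(y;x)$ be the integral of $k(y;x,x_2,\dots,x_a)$ over $x_2,\dots,x_a$ with respect to $P$. Conditionally on the second sample, $T^{(n,m)}$ is a $U$-statistic in the first. Hoeffding's variance formula \cite{Hoeffding} gives
\[
\Var T^{(n,m)}=\frac{\Var R_P(Y)}m+\frac{\alpha(P)+(m-1)\beta(P)}{mn}+O(n^{-2}),
\]
where $\alpha(P)=a^2\,\E\Var(k_1(Y;X)\mid Y)$ and $\beta(P)=a^2\Var\E(k_1(Y;X)\mid X)$.

By Lemma \ref{lem:polar}, $\Sym k$ is constant. Integrating out $a$ of its variables shows that $R_P(x)+a\,\E k_1(Y;x)$ is constant. Hence $\beta(P)=\Var R_P(Y)$ does not depend on $P$. By (1), neither does $\alpha(P)$.

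Put $r=r_\tau(\phi(Y),\phi(X))$ and $\rho=\E(r\mid Y)$. Then $k_1(Y;X)=J(\rho)+a^{-1}J'(\rho)(r-\rho)$. For $P$ concentrated on $\{\phi>\tau\}$ and on $\{\phi\le\tau\}$, respectively, we find
\[
\alpha(P)=\int_0^1J'(w)^2\,w(1-w)\,dw\qquad\text{and}\qquad\alpha(P)=\int_0^1J'(w)^2(1-w^2)\,dw .
\]
The second integral is strictly larger, a contradiction. \hfill$\Box$

\subsection{Proofs of Theorem \ref{thm:trans} and Corollary \ref{cor:dist}}

For a rank kernel, let $\Pi(y)$ be the partition of $\X$ into the level sets of $x\mapsto r_\tau(\phi(y),\phi(x))$. For almost every $y$, it has two cells if $\phi(y)>\tau$ and three cells if $\phi(y)<\tau$. Every cell is the preimage under $\phi$ of an interval with an endpoint in $\{0,\tau,1\}$.

\begin{lem}\label{lem:part}
If a rank kernel on $\R^D$ is invariant under a rigid motion $g$, then $\Pi(gy)=g\Pi(y)$ for almost every $y$.
\end{lem}

\begin{proof}
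Put $r(x)=r_\tau(\phi(y),\phi(x))$ and $r'(x)=r_\tau(\phi(gy),\phi(gx))$. For almost every $y$, both functions are nonconstant, and $J(\int r\,dP)=J(\int r'\,dP)$ for all $P\in\PP$. If $1,r,r'$ were linearly independent, the convex set of pairs $(\int r\,dP,\int r'\,dP)$ would have an interior point, and $J$ would be constant. So $r'$ is a nonconstant affine function of $r$, and the two have the same level sets.
\end{proof}

Now let $k$ be as in Theorem \ref{thm:trans}. By Theorem \ref{thm:main} and Lemma \ref{lem:part}, the set $\{\phi<\tau\}$ is invariant under all translations. It is therefore null or conull, and so $\tau=0$. Thus $\Pi(y)$ consists of $L_y=\{\phi<\phi(y)\}$ and its complement. Any two of the sets $L_y$ are nested.

By Fubini's theorem, for almost every $y$ the set $L=L_y$ satisfies $L+v\in\{L_{y+v},L_{y+v}^c\}$ for almost every $v$. For small $v$, the sets $L+v$ and $L^c$ cannot be nested, because translation is continuous in $L^1_{\rm loc}$ and $0<\lambda(L)<1$. Hence $L+v$ and $L$ are nested for almost every small $v$, and by continuity for all small $v$.

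Let $f$ be the convolution of $\I_L$ with a Gaussian density. Then no directional derivative of $f$ takes both signs. So no hyperplane through the origin strictly separates two gradients of $f$, and all gradients lie on one ray. Thus $f$ is a nonincreasing function of $\langle\theta,\cdot\rangle$ for some unit vector $\theta$. For small $v$ with $\langle\theta,v\rangle\le0$ we have $f(\cdot-v)\le f$, and nestedness gives $L+v\subset L$. By iteration this inclusion holds for all $v$ with $\langle\theta,v\rangle\le0$. Therefore $L$ is a half-space with outer normal $\theta$.

Nested half-spaces have the same outer normal, so $\theta$ does not depend on $y$. With $\Phi$ the standard normal distribution function, it follows that $\{\phi<u\}=\{\Phi(\langle\theta,\cdot\rangle)<u\}$ for almost every $u$. Hence $\phi=\Phi(\langle\theta,\cdot\rangle)$, which proves Theorem \ref{thm:trans}.

For the corollary, it suffices by Theorem \ref{thm:finite} to consider a nonconstant pivotal kernel. Suppose first that it is translation invariant, and let $\theta$ be as above. As $D\ge2$, there is a signed permutation matrix $g$ such that $g^\top\theta$ is not parallel to $\theta$. By assumption, $k(gy;g\mathbf x)$ equals $k(y;\mathbf x)$ or $gk(y;\mathbf x)$. The first of these depends only on the projections onto $g^\top\theta$, and the other two only on the projections onto $\theta$. These projections have a positive joint density, so $k$ is constant, a contradiction.

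Finally, in logarithmic coordinates on the positive orthant, the Canberra distance becomes $\sum_i\tanh(|x_i-y_i|/2)$. It is invariant under translations and signed permutations. So a pivotal $k$ is constant on the orthant, $\nu$ is a point mass, and $k$ is constant by Theorem \ref{thm:main}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:array}}

Put
\[
\delta_P(y,z)=\int\bigl(h_P(y,\mathbf w)-h_P(z,\mathbf w)\bigr)^2\,dP^{b-1}(\mathbf w).
\]
Expanding the square gives $\delta_P(y,z)=\int\kappa(y,z;\mathbf x)\,dP^{2a+b-1}(\mathbf x)$, for a distance kernel $\kappa$ that is symmetric in $y$ and $z$. Let $M_{j,P}(z)=\int\delta_P(y,z)^j\,dP(y)$.

By the strong law for $U$-statistics, the variables $\delta_P(Y_i,Y_1)$, and then $M_{j,P}(Y_1)$, are almost surely fixed measurable functions of the array in the theorem. So $M_{j,P}$ is the score of a pivotal kernel that depends only on distances. This kernel is constant by Corollary \ref{cor:dist}. By Fubini's theorem, for almost every $z$, the numbers $M_{j,P}(z)$ equal these constants for all $j$ and $P$. Hence $\kappa(\cdot,z;\cdot)$ is pivotal, with a law $\nu$ that does not depend on $z$.

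Suppose that $\nu$ is not a point mass. Fix such a $z$ and apply Theorem \ref{thm:main} with the reference measure $\lambda_z=\mathcal N(z,I_D)$. Let $g$ range over the rotations about $z$. By Lemma \ref{lem:part}, for almost every $y$ and each cell $C$ of $\Pi(y)$, the set $gC$ is a cell of $\Pi(gy)$ for almost every $g$. It is then the preimage of an interval of length $\lambda_z(C)$ with an endpoint in $\{0,\tau,1\}$. There are only finitely many such sets. Since $g\mapsto\I_{gC}\in L^1(\lambda_z)$ is continuous and $SO(D)$ is connected, $gC=C$ for all $g$.

Thus, for almost every $(y,z)$, the function $\kappa(y,z;\cdot)$ is unchanged almost everywhere when $x_1$ alone is rotated about $z$. By symmetry, the same holds for rotations about $y$. Compositions of these rotations include the translations by $(I_D-O)(y-z)$, $O\in SO(D)$. These vectors fill a sphere and generate $\R^D$. So $\kappa(y,z;\cdot)$ does not depend on $x_1$, and by symmetry it depends on no $x_i$. This contradicts \eqref{eq:rank}, because $J$ is nonconstant.

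Hence $\delta_P(Y_1,Y_2)$ is almost surely constant. It is the squared distance between two i.i.d.\ elements of a separable Hilbert space, so the constant is zero. Thus $h_P$ does not depend on its first argument. The same proof applies to the other arguments. So there is a constant $c$ with $h_P=c$ almost everywhere for all $P$ equivalent to $\lambda$. Integrating over an arbitrary Borel set of $\mathbf y$ and applying Lemma \ref{lem:polar} gives $h=c$ almost everywhere. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:asymp}}

For any law $P$, let $h_{ij}$ be the Hoeffding component of $h$ with $i$ arguments from the first sample and $j$ from the second. Put
\[
\sigma^2(P)=\frac{a^2}{\gamma}\|h_{10}\|_2^2+\frac{b^2}{1-\gamma}\|h_{01}\|_2^2,\qquad
A_P=\begin{pmatrix}\binom a2\dfrac{h_{20}}{\gamma}&\dfrac{ab\,h_{11}}{2\sqrt{\gamma(1-\gamma)}}\\[3mm]\dfrac{ab\,h_{11}^\top}{2\sqrt{\gamma(1-\gamma)}}&\binom b2\dfrac{h_{02}}{1-\gamma}\end{pmatrix}.
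\]
We regard $A_P$ as a self-adjoint Hilbert--Schmidt operator on pairs of centered functions in $L^2(P)$. We use the standard limit theorems for two-sample $U$-statistics \cite{KB}. The variable $\sqrt N(U^{(n,m)}-\E h)$ converges to $\mathcal N(0,\sigma^2(P))$. If $\sigma^2(P)=0$, then $N(U^{(n,m)}-\E h)$ converges to $\sum_i\eta_i(\xi_i^2-1)$, where the $\eta_i$ are the eigenvalues of $A_P$ and the $\xi_i$ are independent standard normal. For $j\ge2$, the $j$th cumulant of this limit is $2^{j-1}(j-1)!\tr A_P^j$.

Tightness forces $\E h=\vartheta$, and it forces $\sigma^2(P)=0$ if $r=2$. So for $r=1$ the functional $\sigma^2(P)$ is constant on $\PP$, and for $r=2$ all $\tr A_P^j$ with $j\ge2$ are constant on $\PP$. We must show that these constants vanish. Each functional has the form $\int G\,dP^M$, where $G$ is a polynomial in values of $h$ on tuples of distinct indices. We may take $M=2(a+b)$ for $\sigma^2$ and $M=j(a+b)$ for the $j$th trace.

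\smallskip\noindent\textbf{Case 1: $h$ depends only on the ordering of the distances.} For $t\in[0,1]$, let $P_t$ be the law of $\pi_t(\omega)=(\cos\omega,t\sin\omega,0,\dots,0)$, with $\omega$ uniform on the circle. The difference of the squared distances of two distinct pairs is a nonzero trigonometric polynomial. So ties have probability zero under $P_t$. Adding small Gaussian noise and using dominated convergence shows that the functionals take the same values at $P_t$ as on $\PP$. For $t=1$, rotation invariance gives $h_{10}=h_{01}=0$. This settles $r=1$.

For $r=2$, let $B_t$ be the operator obtained by pulling back the kernel of $A_{P_t}$ along $\pi_t$. It acts on pairs of centered functions of $\omega$. It is continuous in $t$ in Hilbert--Schmidt norm, again because there are no ties. It commutes with the reflection $(Sf)(\omega)=f(-\omega)$. Since the traces $\tr B_t^j$ are constant, the nonzero eigenvalues and their multiplicities do not depend on $t$.

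Suppose that there is a nonzero eigenvalue, and let $E_t$ be its spectral projection. Then $E_t$ is continuous in $t$, so the integer $\tr(SE_t)$ is constant. At $t=0$, the range of $B_0$ consists of even functions, and $\tr(SE_0)=\operatorname{rank}E_0>0$. At $t=1$, the eigenspace is rotation invariant, so it is the direct sum of its components of frequencies $\ell\ne0$. The reflection exchanges $\ell$ and $-\ell$, and therefore $\tr(SE_1)=0$. This contradiction shows that all traces vanish.

\smallskip\noindent\textbf{Case 2: $D\ge M:=4(a+b)$.} Consider $\sigma^2$ if $r=1$, and the second and fourth traces if $r=2$. By Lemma \ref{lem:polar}, the corresponding functions $\Sym G$ are constant almost everywhere on $(\R^D)^M$. They depend only on the squared distances. Under $\lambda^M$, the squared distances are an invertible linear image of a nonsingular Wishart matrix. Their law is thus equivalent to Lebesgue measure on the open cone of squared distances of affinely independent configurations.

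For $L\ge M$, take $M$ independent uniform points on the unit sphere of $\R^L$. They are almost surely affinely independent, and their squared distances have a joint density. So the functionals take the same values for the uniform law on this sphere. There $\sigma^2=0$ by symmetry. Moreover, the operator $A$ commutes with $O(L)$, and every irreducible space of nonconstant spherical harmonics has dimension at least $L$. Each nonzero eigenvalue therefore has multiplicity at least $L$, which gives $\tr A^4\le(\tr A^2)^2/L$. Letting $L\to\infty$ shows that $\tr A_P^4=0$, and hence $A_P=0$, for all $P\in\PP$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:P1}}

Let $p(x)=\Prob(d(x,X_2)\le d(X_3,X_4))$. As in \cite[Lemma 2]{BMP}, conditioning on $X_1$ gives
\[
P_1=\E\bigl[p(X_1)^2+(1-p(X_1))^2\bigr]=\tfrac12+2\Var p(X_1).
\]
Let $V$ be the survival function of the distance, evaluated at $d(X_1,X_2)$. Then $V$ is uniform, and $\E(V\mid X_i)=p(X_i)$ for $i=1,2$. The two centered projections are orthogonal, so $2\Var p(X_1)\le\Var V=1/12$. This is an instance of Hoeffding's variance inequality \cite{Hoeffding}, and it gives $P_1\le7/12$.

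For the lower bound, take $X_i=e^{LU_i}\Xi_i$, with independent uniform $U_i$ and standard Gaussian $\Xi_i$. For any norm, $L^{-1}\log\|X_i-X_j\|\to\max(U_i,U_j)$ almost surely as $L\to\infty$. By dominated convergence, $P_1$ tends to its value for the dissimilarity $\max(u,v)$ under the uniform law. For this dissimilarity $p(u)=\frac23(1-u^3)$, which has variance $1/28$. The limit is therefore $\frac12+\frac1{14}=\frac47$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AFKP} N. Ackerman, C. Freer, A. Kwiatkowska and R. Patel, A classification of orbits admitting a unique invariant measure, \emph{Ann. Pure Appl. Logic} 168 (2017); arXiv:1412.2735.
\bibitem{Bell} C. B. Bell, A characterization of multisample distribution-free statistics, \emph{Ann. Math. Statist.} 35 (1964).
\bibitem{BMP} A. Betken, A. Marjanovic and K. Proksch, A two-sample test based on averaged Wilcoxon rank sums over interpoint distances, arXiv:2408.10570 (2024).
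\bibitem{Bickel} P. J. Bickel, On some asymptotically nonparametric competitors of Hotelling's $T^2$, \emph{Ann. Math. Statist.} 36 (1965).
\bibitem{BR} Z. W. Birnbaum and H. Rubin, On distribution-free statistics, \emph{Ann. Math. Statist.} 25 (1954).
\bibitem{BMG} M. Biswas, M. Mukhopadhyay and A. K. Ghosh, A distribution-free two-sample run test applicable to high-dimensional data, \emph{Biometrika} 101 (2014).
\bibitem{Cameron} P. J. Cameron, Transitivity of permutation groups on unordered sets, \emph{Math. Z.} 148 (1976).
\bibitem{DebSen} N. Deb and B. Sen, Multivariate rank-based distribution-free nonparametric testing using measure transportation, \emph{J. Amer. Statist. Assoc.} 118 (2023).
\bibitem{Fraisse} R. Fra\"iss\'e, \emph{Theory of Relations}, revised ed., North-Holland, 2000.
\bibitem{GRS} R. L. Graham, B. L. Rothschild and J. H. Spencer, \emph{Ramsey Theory}, 2nd ed., Wiley, 1990.
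\bibitem{Hallin} M. Hallin, E. del Barrio, J. Cuesta-Albertos and C. Matr\'an, Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach, \emph{Ann. Statist.} 49 (2021); arXiv:1806.01238.
\bibitem{Halmos} P. R. Halmos, The theory of unbiased estimation, \emph{Ann. Math. Statist.} 17 (1946).
\bibitem{Hoeffding} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948).
\bibitem{JK} J. Jure\v ckov\'a and J. Kalina, Nonparametric multivariate rank tests and their unbiasedness, \emph{Bernoulli} 18 (2012); arXiv:1203.0450.
\bibitem{KB} V. S. Koroljuk and Yu. V. Borovskich, \emph{Theory of $U$-Statistics}, Kluwer, 1994.
\bibitem{Liu22} J. Liu, S. Ma, W. Xu and L. Zhu, A generalized Wilcoxon--Mann--Whitney type test for multivariate data through pairwise distance, \emph{J. Multivariate Anal.} 190 (2022).
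\bibitem{Liu90} R. Y. Liu, On a notion of data depth based on random simplices, \emph{Ann. Statist.} 18 (1990).
\bibitem{LZ} L. Lyu and D. Zhou, Preference-based centrality and ranking in general metric spaces, arXiv:2601.18412 (2026).
\bibitem{Oja} H. Oja, Affine invariant multivariate sign and rank tests and corresponding estimates: a review, \emph{Scand. J. Statist.} 26 (1999).
\bibitem{OW} J. Orban and D. A. Wolfe, A class of distribution-free two-sample tests based on placements, \emph{J. Amer. Statist. Assoc.} 77 (1982).
\bibitem{PM} F. Pakovich and M. Muzychuk, Solution of the polynomial moment problem, \emph{Proc. London Math. Soc.} 99 (2009).
\bibitem{Rosenbaum} P. R. Rosenbaum, An exact distribution-free test comparing two multivariate distributions based on adjacency, \emph{J. Roy. Statist. Soc. Ser. B} 67 (2005).
\end{thebibliography}

\end{document}
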